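# The Gap Between Almost Sure and Almost Uniform Convergence in the Stationary Uniform Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

For independent and identically distributed observations, an almost sure uniform law of large numbers is automatically almost uniform, even if the uniform error is not measurable. The extent to which this survives for a stationary ergodic sequence in a standard Borel space is described by an index $\sigma$. This is the least proportion of terms to be deleted so that the rest splits into long blocks without singular dependence. Firstly, for functions with values in $[0,1]$, the limit of the measurable envelopes of the error is shown to exceed the best almost sure bound on its upper limit by at most $\sigma$. Secondly, for every such sequence a class of finite sets is constructed whose gap is at least a companion index $\sigma_0$. Under Talagrand's Axiom L, a consequence of the continuum hypothesis, the gap $\sigma$ itself is attained. Under this axiom it follows that an ergodic Markov chain retains the property of independent sequences if and only if it is a Harris chain. Finally, with no additional axiom, the property is shown to fail for every non-atomic ergodic dynamical system, and for some Markov chain with any prescribed positive rate of $\rho$-mixing.

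*AMS subject classifications.* Primary 60F15, 60G10, 28A20. Secondary 28D05, 60J05, 03E50.

*Key words and phrases:* Stationary, ergodic, uniform law of large numbers, measurable envelope, singular measure, Harris chain, Axiom L.

## 1. Introduction

Let $\xi=\{\xi_j\mid j\ge1\}$ be a stationary ergodic sequence in a standard Borel space $S$, with marginal law $\pi$, taken in its canonical representation. Let $T$ be a set, and let $f:S\times T\to\mathbf R$ be $\pi$-measurable in the first variable and have an integrable envelope. Put $M(t)=\int f(s,t)\,\pi(ds)$ and

$$D_n=\sup_{t\in T}\Big|\frac1n\sum_{j=1}^nf(\xi_j,t)-M(t)\Big| . \tag{1.1}$$

Since $D_n$ need not be measurable, its convergence to zero has several meanings. Peskir and Weber [11] list six. They prove that the three strong ones, namely convergence of the upper envelopes $D_n^*$ almost surely, in mean and in probability, are all equivalent to *eventual total boundedness in $\pi$-mean* of $f$. The first of these is denoted by $(a.s.)^*$ and amounts to almost uniform convergence.

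Can their list of equivalent statements be made longer? Convergence in inner probability or in lower mean cannot be added, even in the independent case: consider the finite subsets of a set with inner measure zero and outer measure one. There remains plain $(a.s.)$-convergence, meaning that $D_n\to0$ outside a null set. For independent sequences Talagrand [15, Theorem 22] proved that this does imply $(a.s.)^*$-convergence; see also [16, Section 3.5]. In this paper we examine the same implication in the stationary case.

We treat the question in a quantitative form. The envelopes $D_n^*$ converge almost surely to a constant $\Gamma(f)$. Let $\gamma(f)$ be the least constant such that $\limsup D_n\le\gamma(f)$ outside a null set. Then $\gamma(f)\le\Gamma(f)$, and we define the *gap* of the sequence by

$$g(\xi)=\sup\{\,\Gamma(f)-\gamma(f)\mid 0\le f\le1\,\}, \tag{1.2}$$

where the set $T$ also varies. We introduce two indices $\sigma_0\le\sigma$, defined by the finite-dimensional laws of $\xi$, and prove that

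$$\sigma_0\le g(\xi)\le\sigma,\qquad\text{and}\qquad g(\xi)=\sigma\ \text{ under Axiom L}. \tag{1.3}$$

Axiom L says that $[0,1]$ is not a union of fewer than continuum many closed null sets. It is consistent with ZFC, so one cannot prove in ZFC that any sequence has a gap smaller than $\sigma$.

We have $\sigma=0$ for absolutely regular sequences, for Harris chains, and for sequences with joint densities, including all real ergodic Gaussian sequences. For these, $(a.s.)$-convergence may be added to the theorem of [11]. For every ergodic Markov chain which is not Harris we have $\sigma=1$. For non-atomic dynamical systems, and for sequences made of infinitely many independent copies of a mixing process, we have $\sigma_0=\sigma$, so that the gap is found without the axiom. In particular, no positive rate of $\rho$-mixing prevents $D_n$ from tending to zero almost surely while $D_n^*=1$ almost surely for every $n$.

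Laws of large numbers for non-measurable functions of independent variables were studied by Hoffmann-Jørgensen [4], Talagrand [14], [15] and Pruss [12]. Under dependence, Nobel and Dembo [10] carried uniform laws over to absolutely regular sequences. Adams and Nobel [1] and van Handel [16] treated all ergodic sequences, for countable or separable classes whose uniform error is measurable. We know of no earlier treatment of the present implication for dependent sequences.

Our upper bound extends the classical fact, used in the independent case, that a product of sets of outer measure one has outer measure one. The lower bound is a transfinite construction of Bernstein type. Axiom L is used for constructions of this kind in [14]. Sets built along trajectories also occur in examples such as [2], where the uniform law holds for independent sampling and fails for ergodic sampling. To dispense with the axiom we combine Bessel's inequality with a theorem of Mycielski.

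Two limitations should be stated. We do not know whether the axiom is needed when $\sigma_0<\sigma$. Also, when $0<\sigma<1$ the size of the gap does not decide the particular implication $\gamma(f)=0\Rightarrow\Gamma(f)=0$, as Examples 8 and 11 show.

## 2. Preliminary facts

We fix a Polish topology on $S$. Let $\mu$ be the law of $\xi$ on $\Omega=S^{\mathbf N}$, and let $\theta$ be the shift. A perfect map preserves outer measures and envelopes, so our results apply to every perfect realization of $\xi$, as in [11].

For a finite set $J\subset\mathbf N$ we write $\omega_J=(\omega_j)_{j\in J}$ and denote its law by $\mu_J$. We put $[n]=\{1,\dots,n\}$ and $\mu_n=\mu_{[n]}$. The countable set of points of positive $\pi$-mass is denoted by $S_0$, and $p=\pi(S\setminus S_0)$. A set is *thick* for a measure if it meets every Borel set of positive measure. A *hull* of $B$ is a Borel set $E\supset B$ such that every Borel subset of $E\setminus B$ is null. The cardinality of the continuum is $\mathfrak c$.

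We call $f$ *admissible* if each $f(\cdot,t)$ is $\pi$-measurable and $\sup_t|f(\cdot,t)|\le F$ for a $\pi$-integrable Borel function $F$. We regard $D_n$ as a function on $S^n$, and choose a Borel version $D_n^*\ge D_n$ of its upper $\mu_n$-envelope. Minimality of envelopes gives

$$(n+m)D^*_{n+m}\le nD_n^*+mD_m^*\circ\theta^n\quad\mu\text{-a.s.}$$

By Kingman's subadditive ergodic theorem [6], $D_n^*$ therefore converges almost surely and in mean to a constant $\Gamma(f)$. By [11, Corollary 5], we have $\Gamma(f)=0$ if and only if $f$ is eventually totally bounded in $\pi$-mean.

We shall use the following four facts. In (2.3) and (2.4), $\lambda$ is a Borel probability on a Polish space and $E$ is a Borel set with $\lambda(E)>0$.

(2.1) *(Lusin; Jankov and von Neumann; see [5].) Analytic sets are universally measurable. A Borel subset of a product of two Polish spaces has a universally measurable selector defined on its projection.*

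(2.2) *(Komlós [7].) A sequence bounded in $L^1$ of a finite measure has a subsequence such that the Cesàro means of every further subsequence converge almost everywhere to the same limit.*

(2.3) *(Mycielski [8].) If $R$ is $\lambda\otimes\lambda$-null, there is a family $(y_a)$ in $E$, indexed by a set of cardinality $\mathfrak c$, such that $(y_a,y_{a'})\notin R$ whenever $a\ne a'$.*

(2.4) *Under Axiom L, the set $E$ is not covered by fewer than $\mathfrak c$ closed $\lambda$-null sets.*

To obtain the last two statements in this generality, take a Borel map $h:[0,1]\to E$ carrying Lebesgue measure to the normalized restriction of $\lambda$. Then (2.3) follows from the case of Lebesgue measure; the points $y_a$ need not be distinct. For (2.4), choose a compact set $K$ of positive measure on which $h$ is continuous. A cover of $E$ would give a cover of $K$ by fewer than $\mathfrak c$ compact null sets. The distribution function of the uniform law on $K$ is Lipschitz and maps $K$ onto $[0,1]$, so this would contradict Axiom L.

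We now describe singular dependence. Let $I,J$ be disjoint finite sets, and regard $\mu_{I\cup J}$ as a measure on $S^I\times S^J$. Let $N(I,J)$ be a Borel set such that the restriction of $\mu_{I\cup J}$ to it is the singular part of $\mu_{I\cup J}$ with respect to $\mu_I\otimes\mu_J$. We say that $J$ is *tied* to $I$ at $\omega$ if $(\omega_I,\omega_J)\in N(I,J)$.

A *test pair* consists of two sequences of Borel functions $u_i:S^I\to[-1,1]$ and $v_i:S^J\to[-1,1]$ such that $v_i\to0$ weakly in $L^2(\mu_J)$. By analogy with compact operators, we call a finite measure $\nu$ on $S^I\times S^J$ *compact* if

$$\int u_i(x)v_i(y)\,\nu(dx,dy)\to0$$

for every test pair. The measure $\mu_I\otimes\mu_J$ is compact, and compactness is preserved by countable sums of finite total mass. It also passes from $\nu$ to every finite measure $\nu'\ll\nu$. Indeed, we may multiply $u_i$ and $v_i$ by fixed indicator functions, and indicators of rectangles span a dense subspace of $L^1(\nu)$.

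By exhaustion there is therefore a Borel set $N_0(I,J)\subset N(I,J)$ with two properties. The restriction of $\mu_{I\cup J}$ to its complement is compact, and the restriction to any of its Borel subsets of positive measure is not compact. We say that $J$ is *strongly tied* to $I$ at $\omega$ if $(\omega_I,\omega_J)\in N_0(I,J)$. Both $N(I,J)$ and $N_0(I,J)$ are unique up to $\mu_{I\cup J}$-null sets, and we take them empty if $I$ or $J$ is empty.

The next three rules help to recognize ties.

(2.5) *Almost surely, a tie or a strong tie persists when $I$ and $J$ are enlarged.*

(2.6) *For every test pair, the set*

$$Q(u,v)=\Big\{(x,y)\ \Big|\ \liminf_{n\to\infty}\frac1n\sum_{i=1}^nu_i(x)v_i(y)>0\Big\}$$

*is contained in $N_0(I,J)$ up to a $\mu_{I\cup J}$-null set.*

(2.7) *Let $a$ and $a'$ be Borel maps from $S^I$ and $S^J$ into a Polish space. Almost surely, if $a(\omega_I)=a'(\omega_J)$ and this value is not an atom of the law of $a'(\omega_J)$, then $J$ is strongly tied to $I$.*

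Rule (2.5) holds because coordinate projections preserve both compactness and absolute continuity with respect to the product of the marginals. Rule (2.6) is Fatou's lemma for the compact restriction of $\mu_{I\cup J}$ to $Q(u,v)\setminus N_0(I,J)$. For (2.7), choose functions $w_i$ which are weakly null for the law of $a'(\omega_J)$, vanish at its atoms, and equal $\pm1$ elsewhere. Then apply (2.6) to $u_i=w_i\circ a$ and $v_i=w_i\circ a'$.

We can now define the indices. A *system* consists of integers $0=n_0<n_1<\dots$ and possibly empty sets $J_k\subset\{n_{k-1}+1,\dots,n_k\}$. We put $I_k=J_1\cup\dots\cup J_{k-1}$, and call

$$\limsup_{k\to\infty}\big(1-|J_k|/n_k\big)$$

the *loss* of the system. The system is *free* at $\omega$ if no $J_k$ is tied to $I_k$, and *weakly free* if no $J_k$ is strongly tied to $I_k$. Let $\sigma(\omega)$ be the infimum of the losses of the systems free at $\omega$. Define $\sigma_0(\omega)$ in the same way using weakly free systems.

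(2.8) *The functions $\sigma(\omega)$ and $\sigma_0(\omega)$ are almost surely equal to constants $\sigma$ and $\sigma_0$. These do not depend on the versions of $N(I,J)$ and $N_0(I,J)$, and $0\le\sigma_0\le\sigma\le p$.*

Indeed, the versions are immaterial because there are only countably many pairs $(I,J)$. The set $\{\omega\mid\sigma(\omega)<c\}$ is the projection of a Borel set, and so is $\mu$-measurable. Translating a system by one shows that $\sigma(\omega)\le\sigma(\theta\omega)$ almost surely. Stationarity turns this into an equality, and ergodicity makes the function constant. The same argument applies to $\sigma_0$. Finally, the restriction of $\mu_{I\cup J}$ to $S^I\times S_0^J$ is absolutely continuous with respect to $\mu_I\otimes\mu_J$, since $S_0^J$ is countable. Keeping just the indices with $\omega_j\in S_0$, and letting $n_{k-1}/n_k\to0$, we get $\sigma\le p$.

## 3. The gap in the stationary case

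We begin with the upper bound.

**Theorem 1.**

*Let $\xi$ be a stationary ergodic sequence in a standard Borel space, and let $f$ be admissible with envelope $F$. Then for every $r>0$ we have*

$$\Gamma(f)\le\gamma(f)+2r\sigma+2\int(F-r)^+\,d\pi. \tag{1}$$

*In particular $\Gamma(f)=\gamma(f)$ if $\sigma=0$, and $\Gamma(f)\le\gamma(f)+\sigma$ if $0\le f\le1$.*

**Proof.** Fix $\varepsilon>0$, and put $\Gamma=\Gamma(f)$ and $e=\int(F-r)^+d\pi$. Define subsets of $S^n$ by

$$W_n=\Big\{b\ \Big|\ \frac1n\sum_{j=1}^n(F(b_j)-r)^+<e+\varepsilon\Big\},$$

$$B_n=W_n\cap\{D_n>\Gamma-\varepsilon\},\qquad E_n=W_n\cap\{D_n^*>\Gamma-\varepsilon\}.$$

By minimality of $D_n^*$, the set $E_n$ is a hull of $B_n$. For $J\subset[n]$ let $B_{n,J}$ be the projection of $B_n$ into $S^J$, and let $E_{n,J}$ be a $\mu_J$-hull of $B_{n,J}$. The Borel set $\{b\in E_n\mid b_J\notin E_{n,J}\}$ misses $B_n$, and is therefore null.

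By the theorems of Birkhoff and Kingman, almost every $\omega$ satisfies $\omega_{[n]}\in E_n$ for all large $n$. Hence there is a Borel set $G$ with $\mu(G)=1$ such that every $\omega\in G$ satisfies $\limsup D_n(\omega)\le\gamma(f)$ and, for all large $n$,

$$\omega_{[n]}\in W_n\qquad\text{and}\qquad\omega_J\in E_{n,J}\ \text{ for all }J\subset[n]. \tag{2}$$

By (2.1) and (2.8), after removing a null set from $G$ we can choose a system $(n_k(\omega),J_k(\omega))$ which is free at $\omega$, has loss less than $\sigma+\varepsilon$, and is a Borel function of $\omega\in G$.

Let $X$ be the disjoint union of copies of $S^J$, one for each pair $(n,J)$ with $J\subset[n]$. Let $\lambda$ be a probability on $X$ which is a positive multiple of $\mu_J$ on each copy. Let $B\subset X$ be the set whose part in the copy $(n,J)$ is

$$B_{n,J}\cup(S^J\setminus E_{n,J}).$$

Then $B$ is thick for $\lambda$. Define $Y_k(\omega)\in X$ to be the point $\omega_{J_k(\omega)}$ of the copy $(n_k(\omega),J_k(\omega))$.

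We claim that the law of $(Y_1,\dots,Y_k)$ is absolutely continuous with respect to $\lambda^k$. Fix deterministic values of the first $k$ terms of the system. Let $A_k\subset S^{I_{k+1}}$ be the set on which $J_l$ is not tied to $I_l$ for any $l\le k$. The definition of a tie and induction give

$$\mu_{I_{k+1}}|_{A_k}\ \ll\ \big(\mu_{I_k}|_{A_{k-1}}\big)\otimes\mu_{J_k}\ \ll\ \mu_{J_1}\otimes\dots\otimes\mu_{J_k}.$$

The chosen system can begin with these terms only if $\omega_{I_{k+1}}\in A_k$. Summing over the countably many possible beginnings proves the claim.

Proposition 2 below now supplies a point $\omega\in G$ such that $Y_k(\omega)\in B$ for all $k$. By (2) we have $\omega_{J_k}\in B_{n_k,J_k}$ for all large $k$. For such $k$ there is $b\in B_{n_k}$ which agrees with $\omega$ on $J_k$. Both $b$ and $\omega_{[n_k]}$ belong to $W_{n_k}$, and so

$$\begin{aligned}D_{n_k}(\omega)&\ge D_{n_k}(b)-\frac1{n_k}\sum_{j\in[n_k]\setminus J_k}\big(F(\omega_j)+F(b_j)\big)\\&\ge\Gamma-\varepsilon-2r\big(1-|J_k|/n_k\big)-2(e+\varepsilon).\end{aligned}$$

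Thus $\gamma(f)\ge\Gamma-2r(\sigma+\varepsilon)-2e-3\varepsilon$, and (1) follows. If $\sigma=0$, let $r\to\infty$. If $0\le f\le1$, apply (1) to $f-1/2$ with $F=r=1/2$. □

It remains to justify the choice of $\omega$.

**Proposition 2.**

*Let $\lambda$ be a Borel probability on a Polish space $X$, and let $B\subset X$ be thick. Let $G\subset\Omega$ be a Borel set with $\mu(G)=1$, and let $Y_k:G\to X$ be Borel maps such that the law of $(Y_1,\dots,Y_k)$ is absolutely continuous with respect to $\lambda^k$ for every $k$. Then there is $\omega\in G$ such that $Y_k(\omega)\in B$ for all $k$.*

**Proof.** Let $\nu$ be the law of $Y=(Y_k)$ on $X^{\mathbf N}$. The set $Y(G)$ is analytic and has $\nu$-measure one, so it contains a compact set $K$ with $\nu(K)>0$. Let $K_k$ be the projection of $K$ into $X^k$. Let $q_k$ be a Borel density, with respect to $\lambda^k$, of the projection of $\nu|_K$, and put $q_0=\nu(K)$. Outside a Borel $\lambda^k$-null set $Z_k$ we have

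$$q_k(x)=\int q_{k+1}(x,y)\,\lambda(dy),\qquad\text{and}\qquad q_k(x)>0\ \Rightarrow\ x\in K_k. \tag{1}$$

Let $Z_k'$ consist of $Z_k$ together with all $x\in X^k$ such that the section $(Z_{k+j})_x$ has positive $\lambda^j$-measure for some $j\ge1$. Then $Z_0'$ is empty. By Fubini's theorem, if $x\notin Z_k'$, then $(x,y)\notin Z'_{k+1}$ for $\lambda$-almost all $y$.

Suppose that $x=(x_1,\dots,x_k)\notin Z_k'$ and $q_k(x)>0$, as is the case for $k=0$. By (1), the Borel set

$$\{\,y\mid q_{k+1}(x,y)>0,\ (x,y)\notin Z'_{k+1}\,\}$$

has positive measure, so it contains a point $x_{k+1}\in B$. We obtain a sequence in $B^{\mathbf N}$ whose initial segments belong to the sets $K_k$. Since $K$ is closed, this sequence belongs to $K\subset Y(G)$. □

We turn to the lower bound.

**Theorem 3.**

*Let $\xi$ be a stationary ergodic sequence in a standard Borel space. There is a family $\{C_t\mid t\in T\}$ of finite subsets of $S\setminus S_0$ such that $f(s,t)=1_{C_t}(s)$ satisfies*

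$$D_n^*=\frac1n\sum_{j=1}^n1_{S\setminus S_0}(\xi_j)\quad\text{a.s. for every }n, \tag{1}$$

$$\Gamma(f)=p\qquad\text{and}\qquad\gamma(f)\le p-\sigma_0. \tag{2}$$

*Under Axiom L the family can be chosen so that $\gamma(f)=p-\sigma$.*

**Proof.** We prove both assertions together. For the first, write $\tilde N=N_0$ and $\tilde\sigma=\sigma_0$. For the second, write $\tilde N=N$ and $\tilde\sigma=\sigma$.

For a finite set $J$, a *pattern* is a map $\varphi$ from $J$ into the disjoint union of some $[n]$ and $S_0$. It sends a block $b\in S^n$ to the point $b^\varphi\in S^J$ whose $j$-th entry is $b_{\varphi(j)}$ if $\varphi(j)\in[n]$, and $\varphi(j)$ otherwise. There are countably many patterns. Hence there is a probability $\lambda_J$ on $S^J$ with respect to which the image of $\mu_n$ under $b\mapsto b^\varphi$ is absolutely continuous for all $n$ and $\varphi$. We use the versions of $\tilde N(I,J)$ given by Proposition 4 below with $\lambda=\lambda_J$.

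List all Borel sets of positive measure in the spaces $(S^n,\mu_n)$, $n\ge1$, as $E_\alpha$ with $\alpha<\mathfrak c$, allowing repetitions. We choose blocks $b_\alpha\in E_\alpha$ by transfinite recursion. Let $V_\alpha$ consist of $S_0$ and all entries of the blocks $b_\beta$ with $\beta<\alpha$. We require that

$$(x,b_\alpha^\varphi)\notin\tilde N(I,J) \tag{3}$$

for all disjoint finite $I,J$, all $x\in V_\alpha^I$, and all patterns $\varphi$ on $J$ applicable to $b_\alpha$. These are fewer than $\mathfrak c$ conditions. Let $E_\alpha\subset S^n$; we check that they can all be met.

In the case of Axiom L, each condition excludes a $\mu_n$-null $F_\sigma$-set, by part (1) of Proposition 4 and the continuity of $b\mapsto b^\varphi$. By (2.4), some point of $E_\alpha$ remains.

In the other case, let $R(I,J)$ be the null sets in part (2) of Proposition 4. The set of all $(b,c)\in S^n\times S^n$ such that $(b^\varphi,c^\varphi)\in R(I,J)$ for some $I,J,\varphi$ is $\mu_n\otimes\mu_n$-null. Apply (2.3) to this set and to $E_\alpha$. Each condition excludes only countably many indices of the resulting family, so again some point remains.

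Let $T=\{\alpha\mid\alpha<\mathfrak c\}$, and let $C_\alpha$ be the set of entries of $b_\alpha$ outside $S_0$. Then $M=0$. Denote the right-hand side of (1) by $p_n$. We have $D_n\le p_n$ everywhere, with equality at every $b_\alpha$ of length $n$. These blocks form a thick subset of $S^n$. This proves (1), and Birkhoff's theorem gives $\Gamma(f)=p$.

Almost every $\omega$ has the following three properties:

(i) $p_n(\omega)\to p$;

(ii) $\tilde\sigma(\omega)=\tilde\sigma$ for the chosen versions of $\tilde N(I,J)$;

(iii) every point of $S\setminus S_0$ occurs in $\omega$ with limiting frequency zero.

For (iii), apply Birkhoff's theorem to finite partitions of $S\setminus S_0$ into sets of measure at most $1/m$, for $m\ge1$.

Fix such an $\omega$, and put $d=\limsup D_n(\omega)$. There are integers $n_k$ with $n_{k-1}/n_k\to0$ and ordinals $\alpha_1<\alpha_2<\dots$ such that

$$\frac1{n_k}\sum_{j=1}^{n_k}1_{C_{\alpha_k}}(\omega_j)\to d. \tag{4}$$

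If $d=0$, we may take $\alpha_k=k$. If $d>0$, first choose any $n_k\to\infty$ and $\alpha_k$ satisfying (4). By (iii), no ordinal occurs infinitely often. Hence there is a subsequence along which the ordinals increase strictly and the integers grow as fast as required.

Now put

$$J_k=\{\,j\mid n_{k-1}<j\le n_k,\ \omega_j\in C_{\alpha_k}\cup S_0\,\}.$$

Then $\omega_{J_k}=b_{\alpha_k}^\varphi$ for some pattern $\varphi$, and all entries of $\omega_{I_k}$ belong to $V_{\alpha_k}$. By (3), we have $(\omega_{I_k},\omega_{J_k})\notin\tilde N(I_k,J_k)$ for every $k$. By (i) and (4), we have $|J_k|/n_k\to d+1-p$. The loss of this system is therefore $p-d$, and (ii) gives $d\le p-\tilde\sigma$.

Thus $\gamma(f)\le p-\tilde\sigma$. When $\tilde\sigma=\sigma$, the reverse inequality follows from Theorem 1. □

The next proposition provides the versions used above.

**Proposition 4.**

*Let $I,J$ be disjoint finite sets, and let $\lambda$ be a Borel probability on $S^J$.*

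(1) *There is a $\sigma$-compact version of $N(I,J)$ whose section at every $x\in S^I$ is $\lambda$-null.*

(2) *There are a version of $N_0(I,J)$ and a Borel $\lambda\otimes\lambda$-null set $R(I,J)$ with the following property. If a family $(y_a)$ in $S^J$ satisfies $(y_a,y_{a'})\notin R(I,J)$ whenever $a\ne a'$, then for each $x\in S^I$ there are at most countably many $a$ with $(x,y_a)\in N_0(I,J)$.*

**Proof.** Put $\nu=\mu_{I\cup J}$. Choose a Borel set $H\subset S^J$ such that $\mu_J(H)=1$ and $\lambda|_H\ll\mu_J$.

For (1), start with a version $N$ which is $\mu_I\otimes\mu_J$-null, and put $H'=\{x\mid\mu_J(N_x)=0\}$. Then $\nu(H'\times H)=1$, and every section of $N\cap(H'\times H)$ is $\lambda$-null. Any $\sigma$-compact subset of this set with the same $\nu$-measure will do.

For (2), call a test pair *good* if the set

$$R(v)=\Big\{(y,y')\ \Big|\ \frac1n\sum_{i=1}^nv_i(y)v_i(y')\not\to0\Big\}$$

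is $\lambda\otimes\lambda$-null. We claim that every Borel set $C\subset N_0(I,J)$ with $\nu(C)>0$ satisfies $\nu(C\cap Q(u,v))>0$ for some good pair.

The measure $\nu|_C$ is not compact. After passing to a subsequence and changing signs, we get a test pair with $\int_Cu_iv_i\,d\nu\ge\delta>0$ for all $i$. Replace $v_i$ by $v_i1_H$, which does not affect these integrals. Then $v_i\to0$ weakly in $L^2(\lambda)$, and hence $v_i\otimes v_i\to0$ weakly in $L^2(\lambda\otimes\lambda)$.

Applying (2.2) twice, we may assume that the Cesàro means of $u_i\otimes v_i$ converge $\nu$-almost everywhere, and that those of $v_i\otimes v_i$ converge $\lambda\otimes\lambda$-almost everywhere. By bounded convergence, the first limit has integral at least $\delta$ over $C$, and the second limit is zero. This proves the claim.

By exhaustion, the sets $Q(u,v)$ of countably many good pairs cover $N_0(I,J)$ up to a $\nu$-null set. Intersect $N_0(I,J)$ with their union, and let $R(I,J)$ be the union of the corresponding sets $R(v)$.

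Fix one of these pairs, a point $x$, and $\varepsilon>0$. Suppose that for $m$ indices $a_1,\dots,a_m$ the lower limit defining $Q(u,v)$ exceeds $\varepsilon$ at $(x,y_{a_l})$. The Cauchy–Schwarz inequality gives

$$m\varepsilon\le\limsup_{n\to\infty}\Big(\frac1n\sum_{i=1}^n\Big(\sum_{l=1}^mv_i(y_{a_l})\Big)^2\Big)^{1/2}\le\sqrt m,$$

because the averages of the cross terms tend to zero. Thus $m\le\varepsilon^{-2}$. Letting $\varepsilon$ run through a sequence tending to zero, and using all the chosen pairs, we obtain (2). □

**Corollary 5.**

*For every stationary ergodic sequence in a standard Borel space we have $\sigma_0\le g(\xi)\le\sigma$. Moreover, each of the following statements implies the next:*

(1) *$\sigma=0$.*

(2) *$\gamma(f)=\Gamma(f)$ for every admissible $f$.*

(3) *If $f$ is admissible with values in $[0,1]$, and $D_n$ converges almost surely to a constant $c$, then $D_n^*\to c$ almost surely.*

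*If $\sigma_0=\sigma$, or if Axiom L holds, then $g(\xi)=\sigma$, the supremum in (1.2) is attained, and the three statements are equivalent.*

**Proof.** Only $(3)\Rightarrow(1)$ does not follow at once from Theorems 1 and 3. Suppose that $\sigma>0$, and put $c=p-\sigma$. To the family in Theorem 3 add the functions $(c/p)1_C$ for all finite sets $C\subset S\setminus S_0$. The uniform error of the added functions is $(c/p)p_n$, which tends to $c$. For the enlarged family we therefore have $D_n\to c$ and $D_n^*\to p>c$ almost surely. □

We next identify sequences with $\sigma=0$. Recall that $\xi$ is *absolutely regular* if $\beta(m)\to0$. Here $\beta(m)$ is the supremum over $n$ of the total variation distance between the joint law of $(\xi_j)_{j\le n}$ and $(\xi_j)_{j\ge n+m}$ and the product of their laws. A stationary ergodic Markov chain is a *Harris chain* if, for some $m\ge1$, the law of $(\xi_1,\xi_{1+m})$ is not singular with respect to $\pi\otimes\pi$; see [3].

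**Theorem 6.**

*Let $\xi$ be a stationary ergodic sequence in a standard Borel space, satisfying one of the following conditions:*

(1) *It is absolutely regular.*

(2) *There is a $\sigma$-finite measure $\lambda$ on $S$ such that $\mu_n\ll\lambda^n$ for all $n$.*

(3) *It is a Harris chain.*

*Then $\sigma=0$. Consequently an admissible $f$ satisfies $D_n\to0$ $(a.s.)$ if and only if it is eventually totally bounded in $\pi$-mean.*

**Proof.** Under (1), choose $m_k\ge1$ with $\sum\beta(m_k)<1$, and then $n_k\ge n_{k-1}+m_k$ with $(n_{k-1}+m_k)/n_k\to0$. The sets $J_k=\{n_{k-1}+m_k,\dots,n_k\}$ form a system of loss zero. The probability that $J_k$ is tied to $I_k$ is at most $\beta(m_k)$. The system is thus free with positive probability, and (2.8) gives $\sigma=0$.

Under (2), the density of $\mu_{I\cup J}$ vanishes almost everywhere on the set where one of its two marginal densities vanishes. Hence $\mu_{I\cup J}\ll\mu_I\otimes\mu_J$, and almost surely there are no ties.

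Under (3), take $m$ as in the definition. Put $N=N(\{1\},\{1+m\})$, and let $q$ be the density of the absolutely continuous part of the law of $(\xi_1,\xi_{1+m})$. Suppose that $\max I=i$ and $\min J=i+m$. By the Markov property, the restriction of $\mu_{I\cup J}$ to $\{(\omega_i,\omega_{i+m})\notin N\}$ has density $q(\omega_i,\omega_{i+m})$ with respect to $\mu_I\otimes\mu_J$. Almost surely on this event, $J$ is not tied to $I$.

By ergodicity, the event occurs for infinitely many $i$ almost surely. Choose such indices $n_k$ with $n_k\ge n_{k-1}+m$ and $n_{k-1}/n_k\to0$. The sets $J_k=\{n_{k-1}+m,\dots,n_k\}$ form a free system of loss zero.

The last assertion follows from Theorem 1 and [11, Corollary 5]. □

Condition (2) covers every non-constant real ergodic Gaussian sequence, however slowly its covariance decays. Its spectral measure is continuous, and so its covariance matrices are non-singular.

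**Corollary 7.**

*Let $\xi$ be a stationary ergodic Markov chain in a standard Borel space.*

(1) *If it is a Harris chain, then $(a.s.)$-convergence and $(a.s.)^*$-convergence of $D_n$ to zero are equivalent for every admissible $f$.*

(2) *If it is not a Harris chain and Axiom L holds, there is a family of finite sets for which $D_n\to0$ almost surely, while $D_n^*=1$ almost surely for every $n$. The axiom is not needed if $\{1+m\}$ is almost surely strongly tied to $\{1\}$ for every $m\ge1$.*

**Proof.** Part (1) is contained in Theorem 6. In (2), any two distinct indices are almost surely tied. By (2.5), a free system has at most one non-empty set $J_k$, so that $\sigma=p=1$. Under the last hypothesis the same argument gives $\sigma_0=1$. Now apply Theorem 3. □

## 4. Examples

Nothing before the final remark in this section uses Axiom L.

**Example 8.**

Let $\tau$ be an ergodic measure preserving map of a non-atomic standard probability space, let $U$ be a random point of this space, and let $0\le s\le1$. Put $\xi_j=\tau^jU$ with probability $s$, and otherwise let $\xi_j$ be an extra point $\partial$. These choices are independent of each other and of $U$. The sequence is stationary and ergodic, and $p=s$.

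By (2.7) and (2.5), a weakly free system has at most one set $J_k$ containing a term different from $\partial$. Its loss is therefore at least $s$, and (2.8) gives

$$\sigma_0=\sigma=g(\xi)=s.$$

Thus every value in $[0,1]$ occurs as a gap. Theorem 3 gives a family with $\gamma(f)=0$ and $\Gamma(f)=s$. Taking $s=1$, we see that Talagrand's implication fails for every non-atomic ergodic dynamical system.

**Example 9.**

Let $\eta^1,\eta^2,\dots$ be independent copies of a stationary sequence $\eta$ in a standard Borel space, mixing in the sense of ergodic theory. Put $\xi_j=(\eta_j^1,\eta_j^2,\dots)$. Then $\xi$ is mixing as well.

If $\eta_I$ and $\eta_J$ are independent, then almost surely $J$ is not tied to $I$. Otherwise there are Borel functions $u,v$, bounded by one, such that $Ev(\eta_J)=0$ and $E\,u(\eta_I)v(\eta_J)>0$. The functions $u_i=u(\eta_I^i)$ and $v_i=v(\eta_J^i)$ form a test pair. By the strong law of large numbers and (2.6), $J$ is then almost surely strongly tied to $I$. Therefore

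$$g(\xi)=\sigma_0=\sigma.$$

For instance, let $\eta$ be centered Gaussian, with spectral measure uniform on the arc centered at $1$ which makes up the fraction $1/q$ of the unit circle, where $q\ge2$ is an integer. Its covariance at a non-zero lag vanishes exactly when the lag is a multiple of $q$. Any two non-empty sets in a free system must therefore lie in one residue class modulo $q$. The terms in one residue class are independent. Hence $g(\xi)=1-1/q$.

The same construction shows that absolute regularity in Theorem 6 cannot be replaced by any positive rate of $\rho$-mixing, and hence by any positive rate of strong mixing. Here $\rho(n)$ denotes the maximal correlation between the past and the future at distance $n$.

**Theorem 10.**

*For every sequence of numbers $a_n>0$ there are a stationary ergodic Markov chain in a compact metric space, with $\rho(n)\le a_n$ for all $n\ge1$, and a family of finite sets for which $D_n\to0$ almost surely, while $D_n^*=1$ almost surely for every $n$.*

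**Proof.** Choose $1>r_1\ge r_2\ge\dots>0$ with $r_n\le a_n$. Let $\pi$ be the product of uniform laws on $S=[0,1]^{\mathbf N\times\mathbf N}$. Given $\xi_n$, put $\xi_{n+1}(i,k+1)=\xi_n(i,k)$ with probability $r_k$, independently for all $i,k$. Fill all remaining coordinates with new independent uniform variables. This defines a Markov chain with invariant law $\pi$. Let $P$ be its transition operator.

Take an orthonormal basis of the centered functions in $L^2[0,1]$. Finite non-empty products of its members, evaluated at distinct coordinates, form an orthonormal basis of the centered functions in $L^2(\pi)$. The operator $P^n$ annihilates such a product if it involves a coordinate $(i,k)$ with $k\le n$. Otherwise it replaces each coordinate $(i,k)$ by $(i,k-n)$, and multiplies the product by a positive number at most $r_1\cdots r_n$.

Distinct products have orthogonal images, so the norm of $P^n$ on centered functions is at most $r_1\cdots r_n$. The chain is thus mixing, and the Markov property gives $\rho(n)\le a_n$.

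The rows $\eta^i_n=\xi_n(i,\cdot)$ are independent copies of one sequence $\eta$. Since $\eta_1(1)=\eta_{1+m}(1+m)$ with positive probability, no two terms of $\eta$ are independent. By Example 9, any two distinct indices are almost surely strongly tied. Part (2) of Corollary 7 now applies without the axiom. □

Our last example has a positive gap, although $\gamma(f)=0$ still implies $\Gamma(f)=0$.

**Example 11.**

Let $Z,U_1,U_2,\dots$ be independent and uniform on $\mathbf R/\mathbf Z$. Write the pairs $(U_n,\,U_n+2^nZ)$, $n\ge1$, one after another, and let $\mu'$ be the law of the resulting sequence. It is invariant and ergodic under $\theta^2$, so that $\mu=(\mu'+\mu'\circ\theta^{-1})/2$ is stationary and ergodic.

Under $\mu$ the odd terms are independent and uniform, and so are the even terms. Thus $\sigma\le1/2$. The difference within one pair determines the differences within all later pairs. By (2.7), at most one set of a weakly free system contains a whole pair. Hence $\sigma_0=\sigma=g(\xi)=1/2$.

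Now let $f$ be admissible with $\gamma(f)=0$. Take a further independent uniform variable $Z'$, and put $V_n=U_n+2^nZ$ and $W_n=V_n+2^nZ'$. The sequences formed from the pairs $(U_n,V_n)$, $(U_n,W_n)$ and $(V_n,W_n)$ all have law $\mu'\le2\mu$. Each of them therefore obeys the uniform law almost surely.

Add the averages of the first $2n$ terms of the first two sequences, and subtract the average for the third. The result is $n^{-1}\sum_{j\le n}f(U_j,t)$. By Fubini's theorem, the uniform law thus holds almost surely for the independent sequence, and so it holds $(a.s.)^*$ by Theorem 6. Applying this to the odd and to the even terms of $\xi$, we get $\Gamma(f)=0$.

**Remark 12.**

The role of the axiom can be seen in the Markov chain on $\mathbf R^{\mathbf N}$ whose coordinates are independent stationary Gaussian autoregressions of order one, with coefficients $0<r_i<1$. By Kakutani's dichotomy for product measures [9], this is a Harris chain exactly when $\sum_ir_i^{2m}<\infty$ for some $m$, and then its gap is zero. If $r_i\not\to0$, then (2.6), applied to the signs of those coordinates for which $r_i$ exceeds a suitable positive constant, gives $\sigma_0=1$. The gap is then one.

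In the remaining case the gap is one under Axiom L, and we do not know whether this can be proved in ZFC. The recursion in Theorem 3 cannot be carried out in ZFC for arbitrary null relations. Indeed, Shelah and Fremlin [13] found a model containing a closed null set $Q\subset[0,1]^2$ which meets $A\times B$ whenever $A$ and $B$ have outer measure one.
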